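\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\Res}{Res}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}

\begin{document}

\title{Linear conditional mean estimators\\ for Az\'ema channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian inputs make the conditional mean estimators of the Gaussian channel
affine. We look for the inputs which play this role when the Brownian noise is
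replaced by an Az\'ema martingale with parameter $\beta\in[-2,0)$. Inputs are
assumed bounded, continuous in probability and non-deterministic at each time,
and they obey a strict amplitude constraint which keeps the likelihood
positive. In this class, inputs with an affine causal estimator exist if and
only if $-1\le\beta<0$ or $\beta=-2$, and we determine all of them. For
$-1<\beta<0$ they are Markov processes on a contracting geometric lattice, and
the posterior law is an explicit function of the current output. Inputs with an
affine non-causal estimator exist if and only if $\beta=-1$ or $\beta=-2$. As
applications, the inputs we find are the least favorable ones for causal
estimation given their mean and covariance, and their mutual information is
given by an explicit series.
\end{abstract}

\section{Introduction}

In the Gaussian channel $dY_t=X_t\,dt+dW_t$, a Gaussian input leads to
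estimators of the form
\begin{equation}\label{eq:affine}
\E[X_s|\Y_t]=c+\int_0^t k(r)\,dY_r ,
\end{equation}
where $\Y_t$ is generated by the output up to time $t$, and $c$, $k$ are
deterministic and depend on $s,t$. The causal case $s=t$ contains the
Kalman--Bucy filter \cite{KB}. For other noises, one asks which priors make the
conditional mean affine. In regular exponential families this property
characterizes the conjugate priors \cite{DY}, and for the vector Poisson
channel it characterizes products of gamma laws \cite{DFP}. For the
continuous-time Poisson channel, an affine causal estimator makes the output a
linear Hawkes process. The stationary Hawkes processes with continuous kernel
which are Cox processes have recently been determined in \cite{HC}.

R\'eveillac \cite[Section VI]{Rev} placed the Gaussian and Poisson channels in
a larger family. The noise is a normal martingale, the likelihood of an input
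is its stochastic exponential, and, as in \cite{Zakai}, the conditional mean
estimator is expressed by the Malliavin derivative of the likelihood ratio. His
example with dependent increments is the Az\'ema martingale, the solution of
\begin{equation}\label{eq:structure}
d[Y]_t=dt+\beta Y_{t-}\,dY_t,\qquad Y_0=0,\qquad -2\le\beta<0 .
\end{equation}
The value $\beta=0$ would give Brownian motion. This suggests the following
question: does the Az\'ema channel have a Kalman filter, and for which inputs?

We answer it for inputs on $[0,T]$ which are bounded, continuous in
probability, non-deterministic at each time, and such that
$\sqrt{2|\beta|t}\,|X_t|\le\kappa$ for some $\kappa<1$. The last condition
keeps the likelihood positive. No Markov property is assumed, and $k$ in
\eqref{eq:affine} may be any square integrable function. Put $q=1+\beta$. For
$-1\le\beta<0$, the causal estimators which are affine at all times are exactly
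\begin{equation}\label{eq:introfilter}
\E[X_t|\Y_t]=a_t+b_t+\beta a_tb_tY_t ,
\end{equation}
where $b<0<a$ are continuous functions such that
\begin{equation}\label{eq:intromono}
t\mapsto a_t^{-2}+2\beta t\quad\text{and}\quad t\mapsto b_t^{-2}+2\beta t
\quad\text{are nondecreasing.}
\end{equation}
Each such pair comes from exactly one input law. This law is Markov, and $X_t$
lives on the lattice $\{a_tq^j,\,b_tq^j:j\ge0\}$, which reduces to
$\{a_t,b_t\}$ when $\beta=-1$. For $-2<\beta<-1$ the causal estimator cannot be
affine, even at a single time $t>0$. For $\beta=-2$ solutions exist again, and
they are two-state Markov chains. These statements are Theorems
\ref{th:onetime} and \ref{th:main}. The non-causal estimator $\E[X_s|\Y_T]$,
which is the one considered in \cite{Rev}, can be affine for all $s$ if and
only if $\beta\in\{-1,-2\}$ (Theorem \ref{th:smoother}).

To our knowledge the question has not been studied for these channels, but
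several of our tools have antecedents. The lattice laws are classical: they are
obtained from the orthogonality measure of Al-Salam and Carlitz \cite{AC}, and
their normalization is a case of the $q$-beta integral of \cite{AA}. We recover
higher posterior moments from the conditional mean, as is done for Poisson
noise in \cite{DP,DFP}. The input and the output are intertwined in the sense
of Rogers and Pitman \cite{RP}. The idea of prescribing a Markov output,
inverting the channel, and checking that the result is a probability law is
used in \cite{PAW} for binary channels whose state is the previous output. The
case $\beta=-2$ is a continuous-time relative of those channels. For
$-1<\beta<0$ the state space is infinite, and this positivity check is the main
difficulty.

The paper is organized as follows. Section \ref{sec:static} introduces the
posterior laws, and Section \ref{sec:analysis} defines the channel and proves
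the recursion for posterior moments. Causal estimators are classified in
Section \ref{sec:causal}, with applications to the estimation error and the
mutual information in Section \ref{sec:mi}. Section \ref{sec:noncausal} treats
the non-causal estimator. The positivity result is proved in the Appendix.
Throughout,
\[
q:=1+\beta\in[-1,1),\qquad \theta:=-\beta=1-q .
\]

\section{Posterior laws on a geometric lattice}\label{sec:static}

Let $b<0<a$, and put $w=a+b$ and $\gamma=-ab$. Every
$(w,\gamma)\in\mathbb{R}\times(0,\infty)$ is obtained exactly once. Set
\[
\rho(z):=(1-az)(1-bz)=1-z(w+\gamma z).
\]
On polynomials $g$ in the variable $z$ define
\[
\Delta g(z):=\frac{g(z)-g(qz)}{z},\qquad
Jg(z):=\Delta g(z)+(w+\gamma z)g(qz)=\frac{g(z)-\rho(z)g(qz)}{z}.
\]
To a polynomial $f$ in the variable $x$ we associate the polynomial
$\Pi f:=f(J)1$ in $z$. Thus $\Pi1=1$ and $\Pi(xf)=J\Pi f$. Since
\begin{equation}\label{eq:Jn}
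Jz^n=(1-q^n)z^{n-1}+wq^nz^n+\gamma q^nz^{n+1},
\end{equation}
$\Pi x^n$ has degree at most $n$, and its coefficient of $z^n$ is
$\gamma^nq^{n(n-1)/2}$. A direct computation gives
\begin{equation}\label{eq:var}
\Pi x=w+\gamma z,\qquad \Pi x^2-(\Pi x)^2=\theta\gamma\rho(z).
\end{equation}
For each fixed number $z$, the second expression of $J$ reads
\begin{equation}\label{eq:update}
\Pi[(1-zx)f](z)=\rho(z)\,\Pi f(qz).
\end{equation}

For $0\le q<1$ write $(y)_\infty=\prod_{j\ge0}(1-yq^j)$, with $0^0=1$. Let
$\Lambda=\{aq^j,bq^j:j\ge0\}\setminus\{0\}$, and for $x\in\Lambda$ let
$\Lambda^x=\Lambda\setminus\{x,xq,xq^2,\dots\}$. Let $\mu$ be the probability
on $\Lambda$ with $\mu(x)$ proportional to $|x|\,(qx/a)_\infty(qx/b)_\infty$.
Define the entire functions
\[
W_x(z):=\frac{(az)_\infty(bz)_\infty}{(xz)_\infty}
=\prod_{u\in\Lambda^x}(1-uz),\qquad x\in\Lambda .
\]
They are bounded on compact sets uniformly in $x$, and they satisfy
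\begin{equation}\label{eq:W}
(1-xz)W_x(z)=\rho(z)W_x(qz).
\end{equation}
The next lemma is a form of the identities of \cite{AC,AA}. We include a proof.

\begin{lemma}\label{lem:lattice}
Let $0\le q<1$. For every polynomial $f$ and every $z\in\mathbb{C}$,
\begin{equation}\label{eq:pi}
\Pi f(z)=\sum_{x\in\Lambda}f(x)\,\pi(z,x),\qquad
\pi(z,x):=\mu(x)W_x(z).
\end{equation}
For $1/b<z<1/a$, $\pi(z,\cdot)$ is a probability which charges every point of
$\Lambda$.
\end{lemma}

\begin{proof}
For small $z$ let $h(x)=(x/a)_\infty(x/b)_\infty/(xz)_\infty$. Then
\[
h(qx)-h(x)=\frac{(qx/a)_\infty(qx/b)_\infty}{(xz)_\infty}\,
\frac{x}{ab}\,(w+\gamma z-x).
\]
As $h(a)=h(b)=0$ and $h(0)=1$, the left side sums to $1$ over the positive half
of $\Lambda$, and also over the negative half. Subtracting the two sums gives
$\sum_x(w+\gamma z-x)\pi(z,x)=0$. Hence $\Sigma(z):=\sum_x\pi(z,x)$ satisfies
\[
\rho(z)\Sigma(z)=\sum_x(1-xz)\pi(z,x)=\rho(z)\Sigma(qz),
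\]
by \eqref{eq:W}. So the entire function $\Sigma$ equals $\Sigma(0)=1$, which is
\eqref{eq:pi} for $f=1$. Relation \eqref{eq:W} also says that $JW_x=xW_x$, and
\eqref{eq:pi} follows by induction on the degree. Finally all the factors
$1-uz$ are positive when $1/b<z<1/a$.
\end{proof}

\begin{lemma}\label{lem:negative}
i) Let $-1<q<0$ and $z\in\mathbb{R}$. There is no probability $\nu$, with
compact support in $\{x:|xz|<1\}$, such that $\int f\,d\nu=\Pi f(z)$ for all
polynomials $f$.

ii) Let $q=-1$ and $z\neq0$. For all polynomials $f$,
\[
\Pi\big[(x^2-w^2-2\gamma+\gamma^2z^2)f\big](z)=0 .
\]
\end{lemma}

\begin{proof}
i) Suppose that $\nu$ exists. Then $\rho(z)=\int(1-zx)\,d\nu>0$. By
\eqref{eq:update}, $f\mapsto\Pi f(qz)$ is integration against the probability
$(1-zx)\nu(dx)/\rho(z)$, which has the same support. Iterating, we get
$\Pi(f^2)(q^jz)\ge0$ for all $j$, hence $\Pi(f^2)(0)\ge0$ for all real
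polynomials $f$. Since $\Pi$ is a bijection on affine functions, there is a
monic quadratic $p$ with $\Pi p=q\gamma^2z^2$. By \eqref{eq:Jn},
\[
\Pi(p^2)(0)=q\gamma^2\,\big(p(J)z^2\big)(0)=q\gamma^2(1-q)(1-q^2)<0,
\]
a contradiction.

ii) Two applications of \eqref{eq:update} give
$\Pi[(1-z^2x^2)f](z)=\rho(z)\rho(-z)\Pi f(z)$. It remains to note that
$1-\rho(z)\rho(-z)=z^2(w^2+2\gamma-\gamma^2z^2)$.
\end{proof}

\section{Analysis of the Az\'ema channel}\label{sec:analysis}

We use the following results of \'Emery \cite{Emery}. Equation
\eqref{eq:structure} has a martingale solution $Y$, unique in law, with
$\langle Y\rangle_t=t$. Let $(\Y_t)$ be its augmented filtration. For
$-2\le\beta\le0$ the chaos representation property holds: every
$F\in L^2(\Y_t)$ is an orthogonal sum
\[
F=c_0+\sum_{n\ge1}\int_{0<t_1<\dots<t_n\le t}
c_n(t_1,\dots,t_n)\,dY_{t_1}\cdots dY_{t_n}
\]
with deterministic kernels $c_n$. In particular the $\Y_r$, $r<t$, generate
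$\Y_t$ up to null sets.

It is convenient to work with $Z:=\theta Y$, so that
\begin{equation}\label{eq:bracket}
d[Y]_t=dt-Z_{t-}\,dY_t .
\end{equation}
A jump of $Y$ at time $t$ therefore has size $-Z_{t-}$. Integration by parts
gives $Z_t^2=2\theta t-(1-q^2)[Y]_t$. Hence
\[
|Z_t|\le\sqrt{2\theta t},\qquad\text{with equality when }q=-1 .
\]
By induction on the degree it also gives, for every polynomial $g$,
\begin{equation}\label{eq:ito}
dg(Z_t)=\Delta g(Z_{t-})\,dY_t+\G^0g(Z_t)\,dt,\qquad
\G^0g(z):=\frac{g(qz)-g(z)+\theta zg'(z)}{z^2}.
\end{equation}

\begin{definition}\label{def:input}
An \emph{input} is a bounded measurable process $(X_t)_{t\in[0,T]}$, defined on
a probability space $(H,\mathcal{H},\mu_X)$ and continuous in probability, such
that $\sqrt{2\theta t}\,|X_t|\le\kappa$ for all $t$ and some constant
$\kappa<1$. It is \emph{non-degenerate} if $\Var X_t>0$ for all $t\in[0,T]$.
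\end{definition}

Let $\PP_0$ be the product of $\mu_X$ and the law of $Y$, and let
$(\mathcal{F}_t)$ be the augmentation of $(\mathcal{H}\vee\Y_t)$. The
likelihood is the solution of $dL_t=L_{t-}X_t\,dY_t$, $L_0=1$, that is,
\begin{equation}\label{eq:L}
L_t=1+\sum_{n\ge1}\int_{0<t_1<\dots<t_n\le t}
X_{t_1}\cdots X_{t_n}\,dY_{t_1}\cdots dY_{t_n}.
\end{equation}
This is the model of \cite{Rev}, with $X_t$ in place of
$\lambda-1+\alpha\dot X_t$. A jump multiplies $L$ by
$1-X_tZ_{t-}\ge1-\kappa$, so $L$ is a strictly positive square integrable
martingale. The joint law of input and output is $\PP:=L_T\PP_0$. We write
$\E$, $\E_0$ for the expectations under $\PP$, $\PP_0$. Covariances are taken
under $\PP$. The likelihood ratio and the causal estimator are
\[
m_t:=\E_0[L_t|\Y_t],\qquad \hat X_t:=\E[X_t|\Y_t].
\]

Under $\PP$ the input keeps its law. By Girsanov's theorem and
\eqref{eq:bracket}, $M_t:=Y_t-\int_0^tX_s\,ds$ is a bounded
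$(\mathcal{F}_t)$-martingale with $d\langle M\rangle_t=(1-X_tZ_t)\,dt$. So $dY$
may be replaced by $X\,dt$ in the expectation of a stochastic integral with
bounded predictable integrand. Write $I_1(k)=\int_0^Tk\,dY$, let $C$ be the
covariance operator of $X$ on $L^2([0,T])$, and put
\begin{equation}\label{eq:v}
v(s):=1-\E[X_sZ_s]=1-\theta\int_0^s\E[X_sX_r]\,dr\ \ge\ 1-\kappa .
\end{equation}
The whole input is $\mathcal{F}_0$-measurable. Hence, for bounded
$\mathcal{H}$-measurable $F$ and $h,k\in L^2([0,T])$,
\begin{equation}\label{eq:cov}
\Cov(F,I_1(h))=\int_0^Th(s)\Cov(F,X_s)\,ds,\qquad
\Cov(I_1(h),I_1(k))=\langle h,(v+C)k\rangle .
\end{equation}
Let $\V_t$ be the space of \emph{affine} functionals $c+\int_0^tk\,dY$, with
$c\in\mathbb{R}$ and $k\in L^2([0,t])$. By \eqref{eq:v} and \eqref{eq:cov} it
is closed in $L^2(\PP)$.

\begin{lemma}\label{lem:cont}
Let $F$ be bounded and $\mathcal{H}$-measurable. If
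$\E[F|\Y_t]=c+\int_0^tk\,dY$, then $k$ has a continuous version on $[0,t]$.
\end{lemma}

\begin{proof}
Extend $k$ by zero. By \eqref{eq:cov}, $v(s)k(s)=\Cov(F,X_s)-Ck(s)$ for almost
every $s\le t$. The right side and $v$ are continuous.
\end{proof}

The next lemma computes the effect of the last instant of observation.

\begin{lemma}\label{lem:last}
Let $t\in(0,T]$. Let $B=c+\int_0^th\,dY$ be bounded, with $h$ continuous on
$[0,t]$ and $h(t)=0$. Let $F$ be bounded and $\mathcal{H}$-measurable, and
suppose that $\E[F|\Y_t]=g(B,Z_t)$ for a polynomial $g$ in two variables. Then
\[
\E[FX_t|\Y_t]=\Delta g(B,Z_t)+\hat X_t\,g(B,qZ_t),
\]
where $\Delta$ acts on the second variable.
\end{lemma}

\begin{proof}
The $\PP_0$-martingale $B_s=c+\int_0^sh\,dY$, $s\le t$, is bounded because its
terminal value is. Fix $r<t$ and a bounded $\Y_r$-measurable $G$. For
$s=t-\varepsilon>r$,
\begin{equation}\label{eq:test}
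\E[GF(Y_t-Y_s)]=\E[G\,g(B,Z_t)(Y_t-Y_s)].
\end{equation}
The left side equals $\int_s^t\E[GFX_u]\,du=\varepsilon\E[GFX_t]+o(\varepsilon)$.
In $L^2(\PP)$ we have $\|Y_t-Y_s\|=O(\sqrt\varepsilon)$ and
$\|B-B_s\|=o(\sqrt\varepsilon)$. So on the right side we may replace $B$ by
$B_s$ at a cost $o(\varepsilon)$. Write $\bar g=g(B_s,\cdot)$. By
\eqref{eq:bracket}, \eqref{eq:ito} and the identity
$\bar g(z)-z\Delta\bar g(z)=\bar g(qz)$,
\[
\bar g(Z_t)(Y_t-Y_s)=\int_s^t\bar g(qZ_{u-})\,dY_u+\int_s^t\Delta\bar g(Z_u)\,du
+\int_s^t(Y_{u-}-Y_s)\,d\bar g(Z_u).
\]
Multiply by $G$ and take expectations, replacing $dY$ by $X\,du$. The last
integral contributes $O(\varepsilon^{3/2})$. By boundedness and continuity in
probability, the first two contribute
\[
\varepsilon\,\E\big[G\big(X_t\,g(B,qZ_t)+\Delta g(B,Z_t)\big)\big]+o(\varepsilon).
\]
Here $X_t$ may be replaced by $\hat X_t$. Divide \eqref{eq:test} by
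$\varepsilon$ and let $\varepsilon\to0$. Since $r<t$ and $G$ are arbitrary, the
result follows.
\end{proof}

\section{Causal estimators for Az\'ema channels}\label{sec:causal}

\subsection{Affine estimation at a fixed time}

\begin{theorem}\label{th:onetime}
Let $X$ be an input and $t\in(0,T]$. Suppose that $\Var X_t>0$ and
$\hat X_t\in\V_t$. Then $\beta\in[-1,0)\cup\{-2\}$, and there are constants
$b<0<a$ with $2\theta t\max(a^2,b^2)<1$ such that
\begin{equation}\label{eq:posterior}
\E[f(X_t)|\Y_t]=\Pi f(Z_t)\quad\text{for all polynomials }f .
\end{equation}
In particular $\hat X_t=a+b+\beta abY_t$. If $-1\le\beta<0$, the posterior law
of $X_t$ is $\pi(Z_t,\cdot)$. If $\beta=-2$, then $X_t$ takes the two values
$\pm(a^2+b^2-4ta^2b^2)^{1/2}$.
\end{theorem}

\begin{proof}
Write $\hat X_t=c+\int_0^tk\,dY$ with $k$ continuous (Lemma \ref{lem:cont}).
Put $\gamma=k(t)/\theta$, $h=k-k(t)$ and $B=c+\int_0^th\,dY$. Then
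$\hat X_t=B+\gamma Z_t$, and $B$ is bounded. Lemma \ref{lem:last} and induction
on the degree give \eqref{eq:posterior}, where for the moment $J$, $\Pi$ and
$\rho$ are formed with $\gamma$ and the random value $w=B$. Note that
$\rho(Z_t)=1-Z_t\hat X_t\ge1-\kappa$.

Let $\nu$ be the posterior law of $X_t$. Since $\PP$ is equivalent to a product
measure, $\nu$ is almost surely equivalent to the law of $X_t$. Its support is
thus deterministic and has more than one point. By \eqref{eq:var}, which holds
for all real $w$ and $\gamma$, we get $\gamma>0$. Let $b<0<a$ be the random
numbers associated with $(B,\gamma)$. From $\rho(Z_t)>0$ we obtain
$1/b<Z_t<1/a$.

Lemma \ref{lem:negative} i) excludes $-1<q<0$.

Let $0\le q<1$. By Lemma \ref{lem:lattice}, the compactly supported
probabilities $\nu$ and $\pi(Z_t,\cdot)$ have the same moments, so they are
equal. Then $a$ and $b$ are the extreme points of the support of $X_t$. They
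are therefore deterministic and satisfy the stated bound.

Let $q=-1$, so that $Z=2Y$ and $Z_t^2=4t$. By Lemma \ref{lem:negative} ii),
$\nu$ is carried by the solutions of $x^2=B^2+2\gamma-4t\gamma^2$. Hence $B^2$
is deterministic. With $B_s=c+\int_0^sh\,dY$, relation \eqref{eq:bracket} gives
\[
B^2=c^2+\int_0^th(s)^2\,ds+2\int_0^th(s)\big(B_{s-}-h(s)Y_{s-}\big)\,dY_s .
\]
The stochastic integral must vanish. So for almost every $s$ with $h(s)\neq0$
we have $B_s=h(s)Y_s$, and by the It\^o isometry under $\PP_0$, $h$ is constant
on $[0,s]$. If $h\not\equiv0$, it follows that $h$ is a nonzero constant on
$[0,s^*)$, where $s^*=\sup\{s:h(s)\ne0\}$. This is impossible, because $h$ is
continuous and $h(s^*)=0$. Thus $B=c$, and $a$, $b$ are deterministic. Finally
$Z_t$ takes both values $\pm2\sqrt t$, which gives the bound on $a$ and $b$.
\end{proof}

\subsection{Affine estimation at all times}

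In this subsection $q\in[0,1)\cup\{-1\}$. Consider continuous functions
$b<0<a$ on $[0,T]$ such that
\begin{equation}\label{eq:amp}
2\theta t\max(a_t^2,b_t^2)<1,\qquad t\in[0,T].
\end{equation}
The objects of Section \ref{sec:static} built from $(a_t,b_t)$ receive the
index $t$. If $q\ge0$, let $S_t$ be the closure of $\Lambda_t$. If $q=-1$, let
$S_t=\{-A_t,A_t\}$ with $A_t=(a_t^2+b_t^2-4ta_t^2b_t^2)^{1/2}$. Let
$x_t^-<x_t^+$ be the extreme points of $S_t$, and put
\[
z_t^\pm:=\frac{x_t^\pm-w_t}{\gamma_t},\qquad
N_t^\pm:=\pm\Big(z_t^\pm-\theta\int_0^tx_s^\pm\,ds\Big).
\]

\begin{definition}
A pair $(a,b)$ as above is \emph{admissible} if $N^+$ and $N^-$ are
nondecreasing.
\end{definition}

For $q\ge0$ we have $z^+=1/a$ and $z^-=1/b$. Recall that a continuous function
is nondecreasing if and only if its lower right Dini derivative is everywhere
nonnegative. It follows that, for $q\ge0$, the monotonicity of $N^\pm$ is
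equivalent to \eqref{eq:intromono}, which itself implies \eqref{eq:amp}.

We now build the transition kernels of the input. The operator
\begin{equation}\label{eq:G}
\G_tg(z):=\G^0g(z)+(w_t+\gamma_tz)\Delta g(z)
=\frac{\theta}{z}\,g'(z)+\frac{\rho_t(z)}{z^2}\big(g(qz)-g(z)\big)
\end{equation}
does not raise the degree of polynomials. So the linear equation
$\partial_sQ_{s,t}=-\G_sQ_{s,t}$, $Q_{t,t}=\mathrm{Id}$, defines operators
$Q_{s,t}$ on polynomials. They satisfy $Q_{r,s}Q_{s,t}=Q_{r,t}$ and
$\partial_tQ_{s,t}=Q_{s,t}\G_t$. For $g_s=Q_{s,t}g$, formula \eqref{eq:ito}
becomes
\begin{equation}\label{eq:gs}
d\big(g_s(Z_s)\big)=\Delta g_s(Z_{s-})\big(dY_s-(w_s+\gamma_sZ_s)\,ds\big).
\end{equation}
Let $\mathcal{P}$ be the space of all polynomials if $0<q<1$, and the space of
affine functions if $q\in\{0,-1\}$. In each case $\Pi_t$ is a bijection of
$\mathcal{P}$, and restriction identifies $\mathcal{P}$ with a dense subspace
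of the continuous functions on $S_t$. Define on $\mathcal{P}$
\[
K_{s,t}:=\Pi_s^{-1}Q_{s,t}\Pi_t,\qquad s\le t .
\]
Then $K_{s,t}1=1$ and $K_{r,s}K_{s,t}=K_{r,t}$. The affine functions
$\zeta_{s,t}:=Q_{s,t}z$ and $\ell_{s,t}:=K_{s,t}x$ are increasing, and they
satisfy
\begin{equation}\label{eq:zeta}
\partial_t\zeta_{s,t}=\theta(w_t+\gamma_t\zeta_{s,t}),\qquad
\ell_{s,t}(x_s^\pm)-x_t^\pm=\gamma_t\big(\zeta_{s,t}(z_s^\pm)-z_t^\pm\big).
\end{equation}

\begin{prop}\label{prop:positive}
If $(a,b)$ is admissible, each $K_{s,t}$ is given by a Markov kernel from $S_s$
to $S_t$.
\end{prop}

\begin{proof}
By the Riesz theorem, it suffices to show that $K_{s,t}f\ge0$ on $S_s$ whenever
$f\in\mathcal{P}$ is nonnegative on $S_t$. For $0<q<1$ this is done in the
Appendix. For $q\in\{0,-1\}$ we have $K_{s,t}f=f\circ\ell_{s,t}$. By
\eqref{eq:zeta}, $d^\pm(t):=\pm(z_t^\pm-\zeta_{s,t}(z_s^\pm))$ solves
\begin{equation}\label{eq:d}
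d^\pm(t)=N_t^\pm-N_s^\pm+\theta\int_s^t\gamma_ud^\pm(u)\,du .
\end{equation}
Iterating this equation shows that $d^\pm\ge0$. Hence $\ell_{s,t}$ maps
$[x_s^-,x_s^+]$ into $[x_t^-,x_t^+]$, where $f$ is nonnegative.
\end{proof}

Let $X^{a,b}$ denote the Markov process with kernels $K_{s,t}$ whose initial
law on $S_0$ is determined by $\E f(X_0)=\Pi_0f(0)$, $f\in\mathcal{P}$. For
$q\ge0$ this initial law is $\mu_0$. For $q=-1$ it is the law on $\{\pm A_0\}$
with mean $w_0$, which exists because $A_0^2=w_0^2+2\gamma_0$. The following
classification is our main result.

\begin{theorem}\label{th:main}
Let $\beta\in[-1,0)\cup\{-2\}$.

i) If $(a,b)$ is admissible, then $X=X^{a,b}$ has a version which is a
non-degenerate input. For $t\in(0,T]$ and all polynomials $f$, it satisfies
$\E[f(X_t)|\Y_t]=\Pi_tf(Z_t)$. In particular \eqref{eq:introfilter} holds. The
likelihood ratio solves $dm_t=m_{t-}(w_t+\gamma_tZ_{t-})\,dY_t$, $m_0=1$.

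ii) Conversely, let $X$ be a non-degenerate input with $\hat X_t\in\V_t$ for
all $t\in(0,T]$. Then $X$ has the finite-dimensional distributions of $X^{a,b}$
for a unique admissible pair.
\end{theorem}

\begin{proof}
i) The functions $\E X_s$, $\E X_s^2$ and
$\E[X_sX_t]=\E[X_s\ell_{s,t}(X_s)]$ are continuous. So $X$ is continuous in
$L^2$ and has a measurable version with $X_t\in S_t$. The amplitude constraint
follows from \eqref{eq:amp} and compactness. For $q=-1$ one uses
$1-4tA_t^2=(1-4ta_t^2)(1-4tb_t^2)$.

Let $\tilde m$ solve $d\tilde m_t=\tilde m_{t-}(w_t+\gamma_tZ_{t-})\,dY_t$,
$\tilde m_0=1$. It is square integrable under $\PP_0$. For a polynomial $f$ put
\[
\sigma_t(f):=\tilde m_t\,\Pi_tf(Z_t).
\]
By Lemma \ref{lem:lattice} and Lemma \ref{lem:negative} ii), for $t>0$ this
depends only on the values of $f$ on $S_t$. So we may always take
$f\in\mathcal{P}$. Let $g_s=Q_{s,t}\Pi_tf=\Pi_sK_{s,t}f$. By \eqref{eq:gs},
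\eqref{eq:bracket} and integration by parts,
\[
d\big(\tilde m_s\,g_s(Z_s)\big)=\tilde m_{s-}\,J_sg_s(Z_{s-})\,dY_s .
\]
Now $J_sg_s=\Pi_s(xK_{s,t}f)$ and $g_0(0)=\E f(X_t)$. Therefore
\[
\sigma_t(f)=\E f(X_t)+\int_0^tU_s\,dY_s ,
\]
where $U$ is predictable and $U_s=\sigma_s(xK_{s,t}f)$ almost surely for each
$s$. Thus the $n$th chaos kernel of $\sigma_t(f)$ at $(t_1,\dots,t_n)$ is the
$(n-1)$th kernel of $\sigma_{t_n}(xK_{t_n,t}f)$ at $(t_1,\dots,t_{n-1})$. By
induction on $n$ and the Markov property, it equals
$\E[X_{t_1}\cdots X_{t_n}f(X_t)]$. By \eqref{eq:L}, these are also the kernels
of $\E_0[f(X_t)L_t|\Y_t]$. The chaos representation property gives
\[
\E_0[f(X_t)L_t|\Y_t]=\tilde m_t\,\Pi_tf(Z_t).
\]
Taking $f=1$ we get $m=\tilde m$, and Bayes' formula gives the posterior
moments. Non-degeneracy follows from \eqref{eq:var} for $t>0$, and from the
initial law for $t=0$.

ii) Theorem \ref{th:onetime} provides $b_t<0<a_t$ satisfying \eqref{eq:amp},
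for $t>0$. These functions are continuous on $(0,T]$, since
\[
\gamma_t=\frac{\Cov(X_t,Z_t)}{\Var Z_t},\qquad w_t=\E X_t-\gamma_t\E Z_t .
\]
By \eqref{eq:var}, $\Var(X_t|\Y_t)=\theta\gamma_t(1-Z_t\hat X_t)$, so $\gamma$
is bounded. As $t\to0$, $Z_t\to0$ uniformly. Hence $w_t\to\E X_0$ and
$\theta\gamma_t\to\Var X_0>0$. Thus $b<0<a$ extend continuously to $[0,T]$.

Since $\hat X_u=w_u+\gamma_uZ_u$, relation \eqref{eq:gs} shows that
\begin{equation}\label{eq:markov}
\E[g(Z_t)|\Y_s]=Q_{s,t}g(Z_s),\qquad s\le t .
\end{equation}
For $s>0$ and bounded $\mathcal{H}$-measurable $F$, Lemma \ref{lem:last} now
reads
\begin{equation}\label{eq:rule}
\E[F|\Y_s]=g(Z_s)\quad\Longrightarrow\quad \E[FX_s|\Y_s]=J_sg(Z_s).
\end{equation}

Let $0<s<t$ and $F=X_t-\ell_{s,t}(X_s)$. By \eqref{eq:markov}, $\E[F|\Y_s]=0$.
By \eqref{eq:rule}, $\E[FX_s^n]=0$ for all $n$, and so
$\E[X_t|X_s]=\ell_{s,t}(X_s)$. The points $x_s^\pm$ are atoms of $X_s$, and
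$X_t\in[x_t^-,x_t^+]$. Hence $\ell_{s,t}(x_s^\pm)\in[x_t^-,x_t^+]$, and
\eqref{eq:zeta} gives
\[
\pm z_t^\pm\ \ge\ \pm\zeta_{s,t}(z_s^\pm)
=\pm\big(z_s^\pm+\theta x_s^\pm(t-s)\big)+o(t-s),\qquad t\downarrow s .
\]
So the lower right Dini derivatives of $N^\pm$ are nonnegative, and $(a,b)$ is
admissible.

Finally, \eqref{eq:markov} and \eqref{eq:rule} give, for
$0<t_1\le\dots\le t_n$,
\[
\E[X_{t_1}\cdots X_{t_n}]
=\big(Q_{0,t_1}J_{t_1}Q_{t_1,t_2}J_{t_2}\cdots Q_{t_{n-1},t_n}J_{t_n}1\big)(0).
\]
By i) the same formula holds for $X^{a,b}$. Both processes are bounded and
continuous in probability, so their finite-dimensional distributions agree. The
pair is unique because the estimator determines $w_t$ and $\gamma_t$.
\end{proof}

\begin{remark}
Let $\tau>0$ and $a_t=-b_t=(2\theta(t+\tau))^{-1/2}$. For every
$\beta\in[-1,0)$ this pair is admissible and gives the same filter,
$\hat X_t=Y_t/(2(t+\tau))$.
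\end{remark}

\section{Estimation error and mutual information}\label{sec:mi}

In this section $\beta\in[-1,0)\cup\{-2\}$ and $X=X^{a,b}$ for an admissible
pair. These inputs share the extremal property of Gaussian inputs in Gaussian
noise.

\begin{prop}
Let $X'$ be an input with the same mean and covariance functions as $X$, and
let $\hat X'$ be its causal estimator. Then
\[
\E(X'_t-\hat X'_t)^2\ \le\ \E(X_t-\hat X_t)^2=\beta a_tb_t\,v(t),
\qquad t\in(0,T].
\]
Equality holds for all $t$ if and only if $X'$ and $X$ have the same
finite-dimensional distributions.
\end{prop}

\begin{proof}
The value of the error comes from \eqref{eq:var}, since
$\E\rho_t(Z_t)=v(t)$. By \eqref{eq:v} and \eqref{eq:cov}, the mean square error
of the estimator $w_t+\gamma_tZ_t$ depends only on the mean and covariance of
the input. This gives the inequality. Equality for all $t$ means that this
estimator is the conditional mean of $X'_t$, and Theorem \ref{th:main} ii)
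applies.
\end{proof}

The mutual information between the input and the output on $[0,T]$ is
$I(X;Y)=\E\log L_T-\E\log m_T$. Its expression through the causal posterior is
a standard computation, see \cite{Duncan,JVW}. Here that posterior is known,
and each integrand below is obtained from a finite linear differential system.

\begin{prop}
We have
\[
I(X;Y)=\sum_{n\ge2}\frac{1}{n(n-1)}\int_0^T
Q_{0,t}\Big[z^{n-2}\big(\Pi_tx^n-(w_t+\gamma_tz)^n\big)\Big](0)\,dt ,
\]
and the $n$th term is $O(\kappa^n)$.
\end{prop}

\begin{proof}
By \eqref{eq:bracket}, $\int Z_-\,dY$ has finite variation. So the continuous
part of $[Y]$ is carried by $\{Z_-=0\}$. Therefore, for a bounded predictable
$\chi$ with $|\chi Z_-|\le\kappa$, the logarithm of the stochastic exponential
of $\int\chi\,dY$ at time $T$ is
\[
\int_0^T\chi_t\,dY_t-\int_0^T\sum_{n\ge2}\frac{\chi_t^nZ_{t-}^{n-2}}{n}\,d[Y]_t .
\]
Take $\chi_t=X_t$ for $L$, and $\chi_t=w_t+\gamma_tZ_{t-}$ for $m$. In both
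cases, under the expectation we may replace $dY$ by $\chi\,dt$ and $d[Y]$ by
$(1-\chi Z)\,dt$. The result is
$\sum_{n\ge2}\frac1{n(n-1)}\int_0^T\E[\chi_t^nZ_t^{n-2}]\,dt$, whose $n$th term
is $O(\kappa^n)$. We conclude with Theorem \ref{th:main} i) and
\eqref{eq:markov}.
\end{proof}

\section{The non-causal estimator}\label{sec:noncausal}

\begin{theorem}\label{th:smoother}
Let $-2\le\beta<0$. There is a non-degenerate input such that
$\E[X_s|\Y_T]\in\V_T$ for all $s\in[0,T]$ if and only if $\beta\in\{-1,-2\}$.
For these two values, an example is $X_t=\epsilon\,(2\theta(t+\tau))^{-1/2}$,
where $\tau>0$ and $\epsilon$ is a fair random sign.
\end{theorem}

We first reduce the problem to the causal one.

\begin{lemma}\label{lem:reduce}
If $\E[X_s|\Y_T]\in\V_T$ for all $s$, then $\hat X_t\in\V_t$ for all $t$.
\end{lemma}

\begin{proof}
Let $G\in L^2(\Y_t,\PP)$ be orthogonal to $\V_t$. We must show that
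$\E[GX_t]=0$. The projection of $G$ on $\V_T$ has the form
$G'=I_1(\varphi)-\E I_1(\varphi)$. By assumption and \eqref{eq:cov},
$\E[GX_s]=\E[G'X_s]=C\varphi(s)$ for every $s$. For $k\in L^2([0,T])$ we thus
have
\[
\langle k,(v+C)\varphi\rangle=\E[G\,I_1(k)]
=\E\Big[G\int_t^Tk\,dY\Big]=\int_t^Tk(s)\,C\varphi(s)\,ds .
\]
So $\varphi=0$ on $[t,T]$ and $(v+C)\varphi=0$ on $[0,t]$. Then
$\langle\varphi,(v+C)\varphi\rangle=0$, which forces $\varphi=0$ and
$\E[GX_t]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:smoother}]
Put $R_t=\sqrt{t+\tau}$ and $b=-a$. For $\beta=-1$ take $a_t^2=1/(2R_t^2)$. For
$\beta=-2$ take $a_t^2=1/(4R_t(R_t+R_0))$, so that $4ta_t^2=1-R_0/R_t$,
$A_t=1/(2R_t)$ and $z_t^+=2(R_t+R_0)$. In both cases \eqref{eq:amp} holds,
$x_t^\pm=\pm(2\theta(t+\tau))^{-1/2}$, and $N^\pm$ are constant. By
\eqref{eq:d} and \eqref{eq:zeta}, $\ell_{s,t}(x_s^\pm)=x_t^\pm$. So the chain
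$X^{a,b}$ never changes sign, and it is the stated input. Each $X_s$ is a
deterministic multiple of $X_T$, and $\hat X_T\in\V_T$ by Theorem
\ref{th:main}. This proves existence.

The range $-2<\beta<-1$ is excluded by Theorem \ref{th:onetime} at time $T$.
Let now $0<q<1$ and suppose that such an input exists. By Lemma
\ref{lem:reduce}, Theorem \ref{th:main} ii) applies, and so do
\eqref{eq:markov} and \eqref{eq:rule}. Fix $s\in(0,T)$.

Observe that $g(Z_s)=0$ almost surely implies $g=0$ for a polynomial $g$.
Indeed \eqref{eq:rule} with $F=0$ gives $J_sg(Z_s)=0$, hence $g(qZ_s)=0$. By
iteration $g(q^jZ_s)=0$ for all $j$, and $Z_s\ne0$ with positive probability.

By Lemma \ref{lem:cont}, and since $\gamma_T>0$, there is
$\lambda\in\mathbb{R}$ such that
\[
\E[X_s-\lambda X_T|\Y_T]=B_T,\qquad B_u:=c+\int_0^uh\,dY ,
\]
with $h$ continuous and $h(T)=0$. Lemma \ref{lem:last} and induction give, for
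every polynomial $f$ and $g=\Pi_Tf$,
\[
\E[(X_s-\lambda X_T)f(X_T)|\Y_T]=B_T\,g(Z_T).
\]
We condition both sides on $\Y_s$. By \eqref{eq:markov} and \eqref{eq:rule},
the left side gives $(J_sQ_{s,T}g-\lambda Q_{s,T}J_Tg)(Z_s)$. For the right
side, integrate $B_u\,Q_{u,T}g(Z_u)$ by parts, using \eqref{eq:gs} and
\eqref{eq:bracket}. This gives
\[
B_s\,Q_{s,T}g(Z_s)+\int_s^Th(u)\,Q_{s,u}J_uQ_{u,T}g(Z_s)\,du .
\]
Hence $\Theta g(Z_s)=B_s\,Q_{s,T}g(Z_s)$, where
\[
\Theta:=J_sQ_{s,T}-\lambda Q_{s,T}J_T-\int_s^Th(u)\,Q_{s,u}J_uQ_{u,T}\,du .
\]
The choice $g=1$ shows that $B_s=\Theta1(Z_s)$. As $\Pi_T$ is onto, the
observation above yields the polynomial identity
\begin{equation}\label{eq:Theta}
\Theta g=\Theta1\cdot Q_{s,T}g\qquad\text{for all polynomials }g .
\end{equation}

Let $\Gamma_u=\int_s^u\gamma_r\,dr$. By \eqref{eq:G}, the leading term of
$Q_{s,u}z^n$ is $e^{(1-q^n)\Gamma_u}z^n$. Together with \eqref{eq:Jn}, this
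shows that the coefficient of $z^{n+1}$ in $\Theta z^n$ is
$e^{(1-q^n)\Gamma_T}q^n\Phi(q^n)$, where
\[
\Phi(y):=\gamma_s-\lambda\gamma_Te^{\theta y\Gamma_T}
-\int_s^Th(u)\gamma_ue^{\theta y\Gamma_u}\,du .
\]
So \eqref{eq:Theta} gives $q^n\Phi(q^n)=\Phi(1)$ for all $n\ge0$. Letting
$n\to\infty$ we get $\Phi(1)=0$. The entire function $\Phi$ then vanishes at
every $q^n$, hence identically. But $\Phi(y)\to\gamma_s>0$ as $y\to-\infty$, a
contradiction.
\end{proof}

\section{Appendix}

We prove Proposition \ref{prop:positive} for $0<q<1$. Assume first that the
admissible pair $(a,b)$ is of class $C^1$. Each point of $S_t$ then moves with
$t$, with velocity $\dot x=x\dot a/a$ if $x\ge0$ and $\dot x=x\dot b/b$ if
$x\le0$. We drop the index $t$ when no confusion can arise. Put
\[
\delta(u):=-\frac{\dot u}{u}-\theta u^2,\qquad u\in\Lambda .
\]
Condition \eqref{eq:intromono} says that $\delta(a)\ge0$ and $\delta(b)\ge0$.
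Hence $\delta$ is nonnegative and bounded on $\Lambda$. We have
$\partial_sK_{s,t}=-\A_sK_{s,t}$, where
\[
\A_t:=\Pi_t^{-1}\big(\partial_t\Pi_t+\G_t\Pi_t\big)
\]
acts on polynomials. The key point is that $\A_t$ is a transport term plus a
jump operator with nonnegative rates. For $x\in\Lambda$ let
$U_x=\{u\in\Lambda:u/x\ge1\}$, a finite set.

\begin{lemma}\label{lem:rates}
For every polynomial $f$ and every $x\in\Lambda$,
\[
\A f(x)=\dot xf'(x)+\sum_{y\in\Lambda,\ y\neq x}r(x,y)\big(f(y)-f(x)\big).
\]
The rates are summable in $y$ and are given by
\[
r(x,y)=\frac{\mu(y)}{\mu(x)}\sum_{u\in V(x,y)}\delta(u)\,
\Big|\frac xu\Big|\,\frac{(qx/u)_\infty}{(y/u)_\infty}\ \ge\ 0,
\]
where $V(x,y)=U_x$ if $y\notin U_x$, and $V(x,y)=\{u\in\Lambda:ux<0\}$ if
$y\in U_x$.
\end{lemma}

\begin{proof}
We first apply $\partial_t+\G$ to $W_y$, the point $y$ moving with the lattice.
By \eqref{eq:W},
\[
\frac{\rho(z)}{z^2}\big(W_y(qz)-W_y(z)\big)
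=W_y(z)\Big(\frac{a+b-y}{z}-ab\Big).
\]
For each factor $1-uz$ of $W_y$ we have
\[
\frac{(\partial_t+\theta z^{-1}\partial_z)(1-uz)}{1-uz}
=-\frac{\theta u}{z}-\theta u^2+\delta(u)\frac{uz}{1-uz}.
\]
Since $\theta\sum_{u\in\Lambda^y}u=a+b-y$, the terms in $1/z$ cancel. We obtain
\begin{equation}\label{eq:transport}
(\partial_t+\G)W_y=c_yW_y+\sum_{u\in\Lambda^y}\delta(u)\,W_{y,u},\qquad
W_{y,u}(z):=\frac{uz}{1-uz}\,W_y(z),
\end{equation}
where $c_y$ does not depend on $z$. The functions $W_{y,u}$ are entire, and
they are $O(|u|)$ on compact sets.

Next we invert $\Pi$. The function $W_{qx}$ has a simple zero at $1/u$ for each
$u\in U_x$. So
\[
\mathcal{R}_xg:=-x\sum_{u\in U_x}\Res_{z=1/u}\frac{g(z)}{W_{qx}(z)}
\]
is a finite combination of values of the entire function $g$. We evaluate it on
$W_y$ and $W_{y,u}$. Put
\[
h(z):=\frac{W_y(z)}{W_{qx}(z)}=\frac{(qxz)_\infty}{(yz)_\infty}.
\]
If $h$ is regular at $1/u$, the residue of $h(z)\,uz/(1-uz)$ there is
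$-h(1/u)/u$. There are three cases.
\begin{itemize}
\item If $y=x$, then $h=1/(1-xz)$ and $\mathcal{R}_xW_x=1$.
\item If $y\notin U_x$, then $U_x\subset\Lambda^y$, and $h$ is regular and
positive at $1/u$ for each $u\in U_x$. So $\mathcal{R}_xW_y=0$. Moreover
$\mathcal{R}_xW_{y,u}$ equals $(x/u)h(1/u)>0$ if $u\in U_x$, and $0$ otherwise.
\item If $y\in U_x$ and $y\ne x$, then $1/h$ is the product of the factors
$1-u'z$ over the lattice points $u'$ from $x$ to $y$ inclusive. So $h$ is
rational and $O(z^{-2})$ at infinity, and all its poles are counted in
$\mathcal{R}_x$. The residues of such a function sum to zero. Hence
$\mathcal{R}_xW_y=0$, and likewise $\mathcal{R}_xW_{y,u}=0$ for
$u\in\Lambda^y\cap U_x$. The other points of $\Lambda^y$ are those with $ux<0$.
For them the only pole not counted is $1/u$, so
$\mathcal{R}_xW_{y,u}=-(x/u)h(1/u)>0$.
\end{itemize}
In particular $\mathcal{R}_x\Pi f=\mu(x)f(x)$ by \eqref{eq:pi}. By
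\eqref{eq:transport}, for $y\neq x$,
\[
\mathcal{R}_x(\partial_t+\G)\big(\mu(y)W_y\big)=\mu(x)\,r(x,y).
\]

The weights $\mu(y)$ and their time derivatives are $O(|y|)$. The functions
$W_y$ and their derivatives in $t$ and $z$ are locally bounded, uniformly in
$y$. We may therefore differentiate \eqref{eq:pi} term by term:
\[
\Pi\A f=(\partial_t+\G)\Pi f
=\sum_{y\in\Lambda}\Big[\dot yf'(y)\mu(y)W_y
+f(y)(\partial_t+\G)\big(\mu(y)W_y\big)\Big].
\]
Applying $\mathcal{R}_x/\mu(x)$ gives
\[
\A f(x)=\dot xf'(x)+\sum_{y\ne x}r(x,y)f(y)+r_0(x)f(x),
\]
with $r_0(x)$ independent of $f$. As $\A1=0$, we have
$\sum_{y\ne x}r(x,y)=-r_0(x)<\infty$.
\end{proof}

\begin{proof}[End of the proof of Proposition \ref{prop:positive}]
Put $\A^\circ f(x)=\A f(x)-\dot xf'(x)$. This is linear in $f$ and continuous
in $x$. We claim that $\A^\circ f(x)\ge0$ whenever the polynomial $f$ attains
its minimum over $S=\Lambda\cup\{0\}$ at $x$. For $x\neq0$ this follows from
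Lemma \ref{lem:rates}. If $x=0$, then $f'(0)=0$, because $\Lambda$ accumulates
at $0$ from both sides. For $\varepsilon>0$, the polynomial
$f_\varepsilon=f+\varepsilon x^2+\varepsilon^2x$ takes values smaller than
$f(0)$ at negative lattice points near $0$. A minimizer $x_\varepsilon$ of
$f_\varepsilon$ over $S$ thus lies in $\Lambda$ and satisfies
$\varepsilon x_\varepsilon^2+\varepsilon^2x_\varepsilon<0$. So
$|x_\varepsilon|<\varepsilon$. Letting $\varepsilon\to0$ in
$\A^\circ f_\varepsilon(x_\varepsilon)\ge0$ proves the claim.

Let $f\ge0$ on $S_t$, let $f_s=K_{s,t}f$, and let $\eta>0$. Suppose that
$f_s(x)+\eta(t-s)$ has a negative minimum on the compact set
$\{(s,x):0\le s\le t,\ x\in S_s\}$. It is attained at a point with $s<t$. Along
the trajectory of the moving point $x$, the right derivative at time $s$ is
\[
-\A_sf_s(x)+\dot xf_s'(x)-\eta=-\A^\circ_sf_s(x)-\eta<0,
\]
which contradicts minimality. Letting $\eta\to0$ gives $K_{s,t}f\ge0$ on $S_s$.

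For a general admissible pair, approximate the two functions in
\eqref{eq:intromono} uniformly by smooth, positive and nondecreasing ones, for
instance by their Bernstein polynomials. This gives smooth admissible pairs
converging uniformly to $(a,b)$. The corresponding operators $K^{(n)}_{s,t}$
converge to $K_{s,t}$ on polynomials of each fixed degree, and the sets
$S^{(n)}_s$, $S^{(n)}_t$ converge in Hausdorff distance. If $f\ge0$ on $S_t$,
then $f\ge-\varepsilon_n$ on $S_t^{(n)}$ with $\varepsilon_n\to0$. Hence
$K^{(n)}_{s,t}f\ge-\varepsilon_n$ on $S_s^{(n)}$, and in the limit
$K_{s,t}f\ge0$ on $S_s$.
\end{proof}

\end{document}
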